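# Just Outside the Box: A Nearly Linear Penalty Threshold for Long Random Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid SAT formula can be turned into an unconstrained optimization problem by summing the squared Walsh-Fourier expansions of its constraints and penalizing non-Boolean points. Zhang, Wu Fung, Kyrillidis, Osher and Vardi showed that every positive penalty coefficient $\alpha$ makes this reduction sound. We ask how large $\alpha$ must be for the minimum to approximate the least number of violated constraints. We study their cardinality benchmark: $m$ random constraints on $n$ variables, each of linear length, with no negated literals and with threshold one half. The answer is $n^{1+o(1)}$.

At every constant density $m/n$, with high probability, there is a point within $n^{-1/2+o(1)}$ of a Boolean assignment in each coordinate at which all $m$ expansions are $o(1)$. At large densities the minimum is therefore $o(m)$ for $\alpha$ as large as $n^{1-o(1)}$, although every assignment violates nearly half of the constraints. Conversely, if $\alpha/m\to\infty$, the minimum is correct up to $o(m)$. A coefficient of that size creates a local minimum in every orthant.

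## 1 Introduction

Boolean satisfiability (SAT) is the problem of deciding whether a set of constraints can be satisfied simultaneously. Many applications produce *hybrid* formulas, in which clauses appear alongside XOR, Not-All-Equal (NAE) and cardinality constraints. FourierSAT [6] treats these types uniformly. It replaces each constraint by its multilinear Walsh-Fourier expansion and minimizes the sum over the box $[-1,1]^n$. Later work parallelized this method [1], examined its behavior on pseudo-Boolean constraints [2], and gave convergence conditions for CNF formulas [5]. Inside the box, the objective is the expected number of constraints violated by randomized rounding.

Zhang et al. [14] removed the box in order to use unconstrained optimizers. They square each expansion, or take its absolute value, and add the penalty $\alpha\sum_j(x_j^2-1)^2$. For $\alpha>0$, the zeros of this objective are exactly the solutions. The revised version of their paper also characterizes the constraints whose real zeros always round to solutions: those whose violations form an affine subspace or the empty set. Cardinality constraints generally fail this test, and in their experiments coefficients between $0.2$ and $0.8$ improve performance on random cardinality formulas.

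Soundness concerns exact zeros, whereas a numerical optimizer sees small values. For clauses, XOR and NAE, the authors of [14] bridge this gap by bounding the number of violated constraints in terms of the objective. For XOR, a point of value $W$ rounds to an assignment with at most $4W$ violations, whatever the constraint length. This leaves open whether the penalty gives cardinality constraints a similar guarantee.

**Contribution.** We show that it does not, even on typical instances of the benchmark of [14], until $\alpha$ is nearly linear in $n$. The first three results hold with high probability for $m=\Theta(n)$ random constraints of linear length, with no negated literals and with threshold one half.

1. Near a single Boolean assignment, the $m$ expansions approximately attain *every* vector of values in $[0,1]^m$, however large the constant $m/n$ is. No variable has to move by more than $n^{-1/2+o(1)}$ (Theorem 5).
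2. For $\alpha\le n^{1-\gamma}$ with fixed $\gamma>0$, some point has objective value $n^{1-\Omega(1)}$ and rounds to an assignment violating about half of the constraints (Corollary 6).
3. The exponent is optimal. For $\alpha/m\to\infty$, the objective bounds the number of violations up to an additive $o(m)$ (Theorem 7).
4. For any formula, $\alpha>m$ creates a local minimum in each of the $2^n$ orthants (Proposition 8).

The main observation is that a long cardinality constraint, just outside the box, behaves like the sine of a linear form. Sinusoids are a standard example of functions that fit many data points with few parameters [12]. To exploit this we control all amplitudes and phases at once. We use the saddle-point method familiar from Bessel asymptotics [9], discrepancy theory [7, 11], and a Fourier argument in the style of lattice smoothing [8] and of Hoberg and Rothvoss [4]. That a sufficiently heavy penalty recovers a discrete problem is classical [10]. Theorem 7 identifies the scale at which this happens here.

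## 2 Notation and Preliminaries

### 2.1 Formulas and Walsh-Fourier Expansions

We encode True by $-1$ and False by $+1$. A formula is a list $C$ of $m$ constraints on $n$ variables. We write $\mathrm{viol}(b)$ for the number of constraints violated by $b\in\{\pm1\}^n$, and $\mathrm{OPT}=\min_b\mathrm{viol}(b)$. The map $\mathrm{sgn}$ rounds each coordinate to its sign, with $\mathrm{sgn}(0)=1$.

**Definition 1 (Walsh-Fourier expansion).** For a constraint $c$, let $\mathrm{FE}_c$ be the unique multilinear polynomial that equals $1$ on the assignments violating $c$ and $0$ on all other assignments.

### 2.2 Random Cardinality Formulas

The following is the cardinality benchmark of [14], with $n\to\infty$.

**Definition 2 (Random cardinality formula).** Fix $\rho\in(0,1)$ and let $k=\lfloor\rho n\rfloor$. Each constraint $c$ independently receives a uniform $k$-subset $S_c\subseteq[n]$ and an independent uniform sign $\sigma_c$. An assignment $b$ violates $c$ if and only if
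$$\sigma_cM_c(b)>0,\qquad\text{where } M_c(b)=\sum_{j\in S_c}b_j .$$

Thus $c$ requires at least $k/2$ true variables if $\sigma_c=1$, and at most $k/2$ if $\sigma_c=-1$.

Unless stated otherwise, $C$ is drawn from this model with $\liminf m/n>0$, and we put $r=\max\{2,m/n\}$. "W.h.p." means with probability tending to $1$. Implied constants may depend on $\rho$, and logarithms are natural unless a base is shown.

**Proposition 3.** If $m\le n^2$, then w.h.p. every assignment violates $m/2+O(\sqrt{mn})$ constraints.

In particular, $\mathrm{OPT}\ge(1/2-O(\sqrt{n/m}))m$. All proofs appear in Appendix A.

## 3 Formulations Inside and Outside the Box

**Definition 4 (Unconstrained formulations [14]).** For $\alpha\ge0$ and $x\in\mathbb R^n$, let
$$F^{sq}_{C,\alpha}(x)=\sum_{c\in C}\mathrm{FE}_c(x)^2+\alpha\sum_{j}(x_j^2-1)^2,\qquad F^{abs}_{C,\alpha}(x)=\sum_{c\in C}|\mathrm{FE}_c(x)|+\alpha\sum_{j}(x_j^2-1)^2 .$$
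We write $F_\alpha$ in statements that hold for both.

Inside the box, neither formulation needs a penalty to detect that a formula is far from satisfiable. There $\sum_c\mathrm{FE}_c(x)\ge\mathrm{OPT}$ by [6], so Cauchy–Schwarz gives
$$F_\alpha(x)\ge \mathrm{OPT}^2/m\qquad\text{for all }x\in[-1,1]^n\text{ and }\alpha\ge0.\tag{1}$$
For random formulas of large density the right side is close to $m/4$. We will see that this bound fails once the box is widened by $n^{-1/2+o(1)}$.

## 4 The Penalty Coefficient: How Large Must It Be?

Our main theorem says that the expansions can be steered to arbitrary prescribed values while the penalty remains small.

**Theorem 5 (Filling).** There is a constant $K=K(\rho)$ with the following property. Let $0<\epsilon=\epsilon(n)\le1$, and suppose that
$$Q:=\Big(\epsilon^{-1}e^{\sqrt{\log n\,\log r}}\Big)^{Kr}\le n^{1/200}.$$
Then w.h.p. there is an assignment $b$, violating exactly the constraints with $\sigma_c=-1$, such that for every $v\in[0,1]^m$ some $x\in\mathbb R^n$ satisfies
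$$\|x-b\|_\infty\le\sqrt{Q/n}\qquad\text{and}\qquad|\mathrm{FE}_c(x)-v_c|\le\epsilon\quad\text{for all }c\in C.$$

The construction starts from an assignment whose margins $M_c(b)$ are all nearly equal. Adding the same small number to every variable pushes the false variables out of the box and makes each $\mathrm{FE}_c$ oscillate. A slight rescaling then raises all amplitudes to at least $1$.

A final perturbation changes the phases by many multiples of $2\pi$ while barely changing the amplitudes. This perturbation has fewer than $n$ degrees of freedom. But phases matter only modulo $2\pi$, and a subspace of small dimension can wind densely around the $m$-dimensional torus.

Taking $v=0$ gives the lower bound on the penalty.

**Corollary 6 (Lower bound).**

(a) If $m\le n(\log n)^{1/3}$ and $\alpha\le n\exp(-(\log n)^{0.9})$, then w.h.p. some $x$ has
$$F_\alpha(x)=o(m)\qquad\text{and}\qquad\mathrm{viol}(\mathrm{sgn}\,x)=(1/2+o(1))m .$$

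(b) If $m=O(n)$ and $\alpha\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, then the same holds with $F_\alpha(x)\le n^{1-\gamma'}$ for some constant $\gamma'>0$.

Part (b) includes the densities $0.5$, $0.6$ and $0.7$ used in [14]. For these coefficients it rules out a constant-factor rounding bound like the one for XOR.

At large densities, a different rounding rule cannot help. If $m/n\to\infty$ within the range of part (a), then $\inf F_\alpha=o(m)$, while $\mathrm{OPT}=(1/2-o(1))m$ by Proposition 3. The objective then reports an almost satisfiable formula although no assignment does appreciably better than a random one.

A slightly larger coefficient removes the problem.

**Theorem 7 (Upper bound).** If $\alpha/m\to\infty$, then w.h.p.
$$\mathrm{viol}(\mathrm{sgn}\,x)\le F_\alpha(x)+o(m)\qquad\text{uniformly in }x\in\mathbb R^n .$$
In particular, $\min F_\alpha=\mathrm{OPT}-o(m)$, and every global minimizer rounds to an assignment with $\mathrm{OPT}+o(m)$ violations.

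So at every sufficiently large constant density, the minimum passes from $o(m)$ to its correct value at $\alpha=n^{1+o(1)}$. The coefficients in Theorem 7 have a cost for local search.

**Proposition 8.** For any formula with $m$ constraints and any $\alpha>m$, each open orthant contains a local minimum of $F_\alpha$. A continuous path that starts at a Boolean point and never increases $F_\alpha$ stays in one orthant.

Finally, we bound how far the accuracy and density in Theorem 5 could be improved.

**Proposition 9.** Consider any formula with $m=rn\ge2n$ constraints, and let $0<\epsilon\le1/3$. Suppose that every $v\in[0,1]^m$ is coordinatewise within $\epsilon$ of $(\mathrm{FE}_c(x))_{c\in C}$ for some $x\in\mathbb R^n$. Then
$$\max\{2,1/(3\epsilon)\}^{\,r-1}\le4em .$$

At fixed density $r\ge2$, the best possible filling accuracy is therefore $n^{-\Theta(1/r)}$, and Theorem 5 attains it. Theorem 5 also reaches density $(\log n)^{1/2-\gamma}$ for every fixed $\gamma\in(0,1/2)$, while filling is impossible beyond density $O(\log n)$.

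## 5 Conclusion and Future Directions

For long random cardinality constraints of large constant density, any positive penalty gives soundness, but the minimum approximates the MaxSAT optimum only when the coefficient is nearly linear. Inequality (1) shows that the collapse to $o(m)$ is caused by leaving the box.

Our results are asymptotic and concern the objective itself. They do not show that a particular optimizer reaches the points of Theorem 5, or that exact global minimizers round badly. Both questions remain open. It would also be interesting to find the threshold when literals are negated at random, since our common shift of the variables uses the absence of negations.

## A Proofs

Besides standard tail bounds, we use three published results.

- **Littlewood–Offord [3].** Let $X$ be a sum of $q\ge1$ numbers of absolute value at least $1$, with independent uniform signs. Every half-open interval of length $2$ contains $X$ with probability at most $\binom q{\lfloor q/2\rfloor}2^{-q}\le\min\{1/2,q^{-1/2}\}$.
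- **Discrepancy [7, 11].** Take at most $2rn$ subsets of a ground set of size at most $n$, where $r\ge2$, and let $\mu\in[-1,1]$. There are signs $z_l$ such that $|\sum_{l\in A}(z_l-\mu)|=O(\sqrt{n\log r})$ for each of the subsets $A$. This is Spencer's bound combined with the bound on linear discrepancy by hereditary discrepancy.
- **Sign patterns [13].** Any $N\ge n$ real polynomials of degree at most $d$ in $n$ variables realize at most $(4edN/n)^n$ sign vectors without zero entries.

### A.1 Proof of Proposition 3

**Proposition 3 (restated).** *If $m\le n^2$, then w.h.p. $\mathrm{viol}(b)=m/2+O(\sqrt{mn})$ for all $b$.*

Fix a family of disjoint pairs of variables. The set $S_c$ *splits* a pair if it contains exactly one of its members. The *profile* of $S_c$ records how many members of each pair it contains, and which unpaired variables it contains. Given the profile, the members chosen from the split pairs are independent and uniform. Put $\kappa=\rho(1-\rho)/4$.

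**Lemma 10.**

(a) Given $\lfloor n/4\rfloor$ disjoint pairs, $S_c$ splits at least $\kappa n$ of them, except with probability $e^{-\Omega(n)}$.

(b) Uniformly in $b$ and $D\ge1$, we have $\Pr[|M_c(b)|\le D]=O(D/\sqrt n)$.

*Proof.* Include each variable independently with probability $k/n$. The resulting set has size $k$ with probability at least $1/(n+1)$, and conditioned on this it is distributed as $S_c$. Exponential tail bounds therefore transfer to $S_c$. Part (a) follows because the expected number of split pairs is $(2\kappa+o(1))n$.

For (b), we may assume $D\le\sqrt n$. If some sign occurs fewer than $n/4$ times in $b$, then $|\mathbb E M_c(b)|\ge k/2$ and the probability is $e^{-\Omega(n)}$. Otherwise, form $\lfloor n/4\rfloor$ disjoint pairs whose members have opposite signs, and condition on the profile. By (a), outside an event of probability $e^{-\Omega(n)}$, the margin is a constant plus a sum of at least $\kappa n$ independent signs. The Littlewood–Offord bound applies. ∎

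*Proof of Proposition 3.* By Lemma 10(b), a fixed $b$ violates each constraint independently with probability $\frac12\Pr[M_c(b)\ne0]=\frac12-O(n^{-1/2})$. By Hoeffding's inequality, $\mathrm{viol}(b)$ deviates from its mean by more than $\sqrt{mn}$ with probability at most $2e^{-2n}$. Take a union bound over $b$, and note that $m/\sqrt n\le\sqrt{mn}$. ∎

### A.2 Proof of Theorem 5

**Theorem 5 (restated).** *If $Q\le n^{1/200}$, then w.h.p. there is an assignment $b$, violating exactly the constraints with $\sigma_c=-1$, such that every $v\in[0,1]^m$ is coordinatewise within $\epsilon$ of $(\mathrm{FE}_c(x))_c$ for some $x$ with $\|x-b\|_\infty\le\sqrt{Q/n}$.*

We need three lemmas. The first writes $\mathrm{FE}_c$ as a contour integral. Let $\nu=1$ if $k$ is even and $\nu=0$ if $k$ is odd.

**Lemma 11 (Integral representation).** Let $\Gamma$ be a path in $\{0\le\operatorname{Re}\theta\le\pi/2\}\setminus\{0\}$ from the positive imaginary axis to the line $\operatorname{Re}\theta=\pi/2$. For all $x\in\mathbb R^n$,
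$$\mathrm{FE}_c(x)=\frac{1+\sigma_c}2+\frac{\sigma_c}{\pi}\operatorname{Im}\int_\Gamma e^{-i\nu\sigma_c\theta}\prod_{j\in S_c}(\cos\theta+ix_j\sin\theta)\,\frac{d\theta}{\sin\theta}.$$

*Proof.* Both sides are multilinear, so it suffices to take $x=b$ Boolean. The integrand is then $e^{iN\theta}/\sin\theta$, where $N=M_c(b)-\nu\sigma_c$ is odd. Moreover, $b$ violates $c$ exactly when $\sigma_cN>0$.

Since $N$ is odd, the form $e^{iN\theta}d\theta/\sin\theta$ is real along both vertical boundary lines. We may therefore replace $\Gamma$ by a small clockwise quarter circle around $0$, followed by the real segment to $\pi/2$. As the radius tends to $0$, the imaginary part of the integral tends to
$$-\frac\pi2+\int_0^{\pi/2}\frac{\sin N\theta}{\sin\theta}\,d\theta=\frac\pi2(\mathrm{sgn}\,N-1).$$
The right side of the lemma thus equals $(1+\sigma_c\,\mathrm{sgn}\,N)/2$, as required. ∎

The second lemma evaluates integrals of this kind.

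**Lemma 12 (Saddle point).** Let $\Lambda$ be large, let $\Lambda^{-1/100}\le\vartheta\le\pi/4$, and put
$$\psi(\theta)=\Lambda(\sin\theta\cos\theta-\theta\cos2\vartheta),\qquad p(t)=\cos2t-\cos2\vartheta .$$
Let $\Gamma$ be the path $\theta=t+ip(t)/4$ for $0\le t\le\pi/2$. If $h$ is holomorphic with $|h'|\le\Lambda^{1/100}$ on the strip $|\operatorname{Im}\theta|\le1/2$, then
$$\frac1\pi\int_\Gamma\frac{e^{i\psi(\theta)+h(\theta)}}{\sin\theta}\,d\theta=\frac{e^{i\psi(\vartheta)+h(\vartheta)-i\pi/4}}{\sin\vartheta\,\sqrt{\pi\Lambda\sin2\vartheta}}\,\big(1+O(\Lambda^{-0.3})\big).$$

*Proof.* Write $u=t-\vartheta$, $w=p(t)/4$ and $z=\theta-\vartheta=u+iw$. From $p=-2\sin(t+\vartheta)\sin u$ we obtain
$$uw\le0,\qquad |w|\le1/2,\qquad |p|=\Omega(\vartheta|u|),\qquad |z|\le2|u| .$$
On $\Gamma$ we also have $|\sin\theta|^2=\sin^2t+\sinh^2w=\Omega(\vartheta^4)$. Since $|\frac12\sinh2w-w|\le|w|^3$,
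$$\operatorname{Im}\psi(\theta)=\Lambda\Big(wp+\big(\tfrac12\sinh2w-w\big)\cos2t\Big)\ge\frac{\Lambda p^2}5=\Omega(\Lambda^{0.98}u^2).$$
Furthermore, $|h(\theta)-h(\vartheta)|\le2\Lambda^{0.01}|u|$. So the part of $\Gamma$ with $|u|>\Lambda^{-0.45}$ contributes at most $|e^{h(\vartheta)}|\exp(-\Omega(\Lambda^{0.08}))$, which is negligible.

Let $D=\Lambda\sin2\vartheta$. On the remaining arc, $|e^{-iDz^2}|=e^{2Duw}\le1$ and $\psi(\theta)=\psi(\vartheta)-Dz^2+O(\Lambda^{-0.35})$. Both $h(\theta)-h(\vartheta)$ and $\sin\theta/\sin\vartheta-1$ are $O(\Lambda^{-0.44})$ there. Hence the integrand is
$$\frac{e^{i\psi(\vartheta)+h(\vartheta)}}{\sin\vartheta}\Big(e^{-iDz^2}+O(\Lambda^{-0.35})\Big),$$
and the error term in parentheses integrates to $O(\Lambda^{-0.8})$.

The endpoints of the arc lie in the second and fourth quadrants of the $z$-plane and satisfy $D|uw|=\Omega(\Lambda^{0.08})$. Extending the arc radially to infinity at both ends thus changes $\int e^{-iDz^2}dz$ by at most $\exp(-\Omega(\Lambda^{0.08}))$. The extended integral equals $e^{-i\pi/4}\sqrt{\pi/D}$. Its modulus is at least $\Lambda^{-1/2}$, so the relative error is $O(\Lambda^{-0.3})$. ∎

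The third lemma will let us prescribe the phases. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Lemma 13 (Equidistribution).** There is $K_1=K_1(\kappa)\ge1$ with the following property. Let $0<\tau\le1/\log n$, and suppose that $R=\tau^{-K_1r}\le\sqrt n$. Take a matrix with $m\le rn$ rows, each having at least $\kappa n$ nonzero entries, all of absolute value at least $1$. Obtain $G$ by multiplying its entries by independent uniform signs.

Let $\xi$ and $g$ be independent vectors with i.i.d. centered Gaussian coordinates of variances $R^2/n$ and $\tau^2$, respectively. Then w.h.p. over $G$, the law of $G\xi+g$ on $\mathbb T^m$ is within total variation distance $o(1)$ of uniform.

*Proof.* Put $a=R^2/n\le1$, and let $X$ be a signed sum of $q\ge1$ terms as in the Littlewood–Offord bound. That bound gives $\Pr[|X|<\sqrt q/8]\le1/2$. It can also be summed over consecutive intervals of length $2$. These two uses yield
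$$\mathbb E e^{-aX^2}\le\min\Big\{\tfrac12\big(1+e^{-aq/64}\big),\ 3/\sqrt{aq}\Big\}\le(1+aq)^{-\lambda}$$
for an absolute constant $\lambda>0$. For the last inequality, use the first term when $aq\le100$ and the second otherwise.

Let $w\in\mathbb Z^m$ have $q\ge1$ nonzero entries. The coordinates of $G^{\mathsf T}w$ are independent signed sums. If the $l$-th has $q_l$ nonzero terms, then $q_l\le q$ and $\sum_lq_l\ge\kappa nq$. Since $1+aq_l\ge(1+aq)^{q_l/q}$, we get
$$\mathbb E_G\,e^{-a\|G^{\mathsf T}w\|^2}\le(1+aq)^{-\lambda\kappa n}.$$

The squared Fourier coefficient of the law of $G\xi+g$ at $w$ is $\exp(-a\|G^{\mathsf T}w\|^2-\tau^2\|w\|^2)$. We have $\sum_{j\in\mathbb Z\setminus\{0\}}e^{-\tau^2j^2}\le2/\tau$. So the sum of the squared coefficients over $w\ne0$ has expectation at most
$$\sum_{q=1}^m\binom mq\Big(\frac2\tau\Big)^q\Big(1+\frac{R^2q}n\Big)^{-\lambda\kappa n}.$$

For $q\le n/R$, we have $1+R^2q/n\ge(1+R)^{Rq/n}\ge e^{Rq/n}$. The $q$-th term is then at most $(2m\tau^{-1}e^{-\lambda\kappa R})^q$. These terms sum to $o(1)$, because the hypotheses imply $R\ge\log^2n$ and $m/\tau\le n^2$.

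The terms with $q>n/R$ sum to at most
$$R^{-\lambda\kappa n}(1+2/\tau)^m\le\big(3\tau^{\lambda\kappa K_1-1}\big)^{rn},$$
which is $o(1)$ if $K_1\ge2/(\lambda\kappa)$.

By Markov's inequality and Parseval's identity, w.h.p. the density of $G\xi+g$ with respect to the uniform measure is within $o(1)$ of $1$ in $L^2$, and hence in $L^1$. ∎

*Proof of Theorem 5.* Let $K_0\ge1$ be a constant depending only on $\rho$, to be fixed in Step 2. Set
$$\ell=\sqrt{\log n},\qquad L=\ell\sqrt{\log r},\qquad \tau=(\epsilon e^{-L})^{2K_0+2},\qquad R=\tau^{-K_1r}.$$
With $K=20(2K_0+2)K_1$ we have $Q=R^{20}$. The hypothesis on $Q$ gives $R\le n^{1/4000}$ and $r\le\ell$, so $L=o(\ell^2)$. Both $1/\tau$ and $R$ exceed every fixed power of $\log n$ for large $n$. Put
$$s=4R^{-8},\qquad\Lambda=\frac{\ell\sqrt n}s,\qquad\eta=\frac\Lambda k,\qquad M_0=-\Lambda(1-2s).$$

**Step 1: equalizing the margins.** Fix two groups of $\lfloor n/4\rfloor$ pairs of variables, all disjoint. At most three variables remain unpaired. Condition on the profiles of all the sets $S_c$. By Lemma 10(a), w.h.p. each $S_c$ splits at least $\kappa n$ pairs in each group.

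For each $c$, consider the set of pairs that meet $S_c$ and the set of pairs contained in $S_c$. Apply the discrepancy bound to these $2m$ sets with $\mu=M_0/k$. Give both members of pair $l$ the value $z_l$, and give unpaired variables the value $1$. The resulting assignment $b$ and its margins $M_c=M_c(b)$ depend only on the profiles, and
$$M_c=M_0+O(\sqrt{n\log r}).$$

Define $s_c$ by $M_c=-\Lambda(1-2s_c)$. Then
$$s_c=s\big(1+O(L/\ell^2)\big).\tag{2}$$
Let $\vartheta_c=\arcsin\sqrt{s_c}$, so that $M_c=-\Lambda\cos2\vartheta_c$ and $\Lambda^{-1/100}\le\vartheta_c\le\pi/4$. All margins are negative, so $b$ violates exactly the constraints with $\sigma_c=-1$.

**Step 2: fixing the amplitudes.** For $\vartheta\in(0,\pi/2)$, define $H(\sin^2\vartheta)=\log(\sin\vartheta\sqrt{\pi\Lambda\sin2\vartheta})$. Then $|H(s)|\le\ell^2$ and $H(s_c)=H(s)+o(1)$. Let $Z_0=k\eta^2+kR^{10}/n$, and define $\beta$ by
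$$s\big(\eta M_0+\beta k+(\tfrac12-s)Z_0\big)=H(s)+K_0L .$$
Both $\eta|M_0|$ and $Z_0$ are $O(\ell^2R^{16})$, so $|\beta|\le R^{17}/n$ for large $n$. Put
$$T_c=\eta M_c+\beta k+(\tfrac12-s_c)Z_0,\qquad A_c=\exp\big(s_cT_c-H(s_c)\big).$$

Since $s\eta=O(\ell/\sqrt n)$ and $s^2Z_0=O(\ell^2)$, Step 1 gives
$$sT_c=H(s)+K_0L+s\eta(M_c-M_0)-s(s_c-s)Z_0=H(s)+K_0L+O(L).$$
For large $n$ this has absolute value at most $2\ell^2$. By (2), multiplying it by $s_c/s$ changes it by $O(L)$. Thus $\log A_c=K_0L+O(L)$, where the implied constant depends on $\rho$ but not on $K_0$. Choose $K_0$ at least as large as that constant. Then
$$1\le A_c\le e^{2K_0L}\qquad\text{for all }c.\tag{3}$$

**Step 3: prescribing the phases.** Given a number $\xi_l$ for each pair $l=\{j<j'\}$, set $\delta_j=R^4\xi_l$ and $\delta_{j'}=-R^4\xi_l$. Set $\delta_j=0$ on unpaired variables. Then
$$\sin\vartheta_c\cos\vartheta_c\sum_{j\in S_c}\delta_j=(G\xi)_c ,$$
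where $G_{cl}=0$ if $S_c$ does not split $l$, and $|G_{cl}|=R^4\sin\vartheta_c\cos\vartheta_c=2+o(1)$ if it does. Given the profiles, the absolute values are fixed and the signs are independent and uniform. Lemma 13 therefore applies to the submatrices $G_1,G_2$ belonging to the two groups. Fix an outcome for which its conclusion holds for both.

Consider group $u\in\{1,2\}$, and let $S_{c,u}$ be the part of $S_c$ in this group. Call the Gaussian pair $(\xi,g)$ of Lemma 13 *typical* if, for all $c$ and all variables $j$ in the group,
$$|g_c|\le\tau\log n,\qquad |\delta_j|\le\frac{R^6}{\sqrt n},\qquad\Big|\sum_{S_{c,u}}\delta_j\Big|\le R^6,\qquad \Big|\sum_{S_{c,u}}b_j\delta_j\Big|\le R^6,\qquad\Big|\sum_{S_{c,u}}\Big(\delta_j^2-\frac{R^{10}}n\Big)\Big|\le1 .$$
Here $\delta_j$ has variance $R^{10}/n$, and the two linear sums are centered Gaussians of variance at most $R^{10}$. The last condition fails with probability $\exp(-\Omega(n/R^{20}))$ by Bernstein's inequality. A union bound shows that $(\xi,g)$ is typical with probability $1-o(1)$.

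Hence the compact set $\mathcal T_u=\{G_u\xi+g:(\xi,g)\text{ typical}\}\subseteq\mathbb T^m$ has uniform measure greater than $1/2$. For every $\omega\in\mathbb T^m$, the sets $\mathcal T_1$ and $\omega-\mathcal T_2$ must then intersect. Combining the two groups, we find for every $\omega$ a vector $\xi$ such that, for all $c$,
$$(G\xi)_c\equiv\omega_c+O(\tau\log n)\pmod{2\pi},\tag{4}$$
$$\|\delta\|_\infty\le\frac{R^6}{\sqrt n},\qquad \sum_{S_c}\delta_j=O(R^6),\qquad\sum_{S_c}b_j\delta_j=O(R^6),\qquad\sum_{S_c}\delta_j^2=\frac{kR^{10}}n+O(1).\tag{5}$$

**Step 4: evaluating the expansions.** Take any $\xi$ satisfying (5), and let
$$x=b+y,\qquad y_j=\eta+\beta b_j+\delta_j .$$
Then $\|y\|_\infty\le R^9/\sqrt n\le\sqrt{Q/n}$, and $y_j^2=\eta^2+2\eta\delta_j+\delta_j^2+O(R^{26}n^{-3/2})$. Fix $c$, and let all sums below run over $j\in S_c$. Using (5), $|M_c|\le R^9\sqrt n$ and $R^{27}/\sqrt n\le R^{-2}$, we obtain
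$$\begin{aligned}Y&:=\sum y_j=\Lambda+\sum\delta_j+O(R^{-2}),&\qquad B&:=\sum b_jy_j=\eta M_c+\beta k+O(R^6),\\ Z&:=\sum y_j^2=Z_0+O(1),& W&:=\sum b_jy_j^2=O(R^{10}),\end{aligned}$$
and $\sum|y_j|^3\le R^{-2}$.

Each factor in Lemma 11 can be written as
$$\cos\theta+ix_j\sin\theta=e^{ib_j\theta}\big(1+iy_j\sin\theta\,e^{-ib_j\theta}\big).$$
The integrand of that lemma is therefore $e^{i\psi_c+h_c}/\sin\theta$, where
$$\psi_c(\theta)=M_c\theta+\Lambda\sin\theta\cos\theta,\qquad h_c(\theta)=-i\nu\sigma_c\theta-i\Lambda\sin\theta\cos\theta+\sum\log\big(1+iy_j\sin\theta\,e^{-ib_j\theta}\big).$$
Note that $\psi_c$ is the function $\psi$ of Lemma 12 for $\vartheta=\vartheta_c$. Expanding the logarithms to second order gives, uniformly for $|\operatorname{Im}\theta|\le1$,
$$h_c(\theta)=-i\nu\sigma_c\theta+i(Y-\Lambda)\sin\theta\cos\theta+\Big(B+\frac Z2\cos2\theta-\frac{iW}2\sin2\theta\Big)\sin^2\theta+O(R^{-2}).$$

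Apart from its first term, this expression is $O(R^{17})$. Cauchy's estimate gives $|h_c'|=O(R^{17})$ on $|\operatorname{Im}\theta|\le1/2$, which is at most $n^{1/200}\le\Lambda^{1/100}$ for large $n$.

At the saddle point, $\sin^2\vartheta_c=O(R^{-8})$ and $\sin2\vartheta_c=O(R^{-4})$. The term in $W$ and the errors in $B$ and $Z$ thus contribute only $O(R^{-2})$:
$$h_c(\vartheta_c)=s_cT_c-i\nu\sigma_c\vartheta_c+i(G\xi)_c+O(R^{-2}).$$

Put $\phi_c=\psi_c(\vartheta_c)-\nu\sigma_c\vartheta_c-\pi/4$. The path of Lemma 12 is admissible in Lemma 11, and $\Lambda^{-0.3}\le R^{-2}$. The two lemmas give
$$\mathrm{FE}_c(x)=\frac{1+\sigma_c}2+\sigma_cA_c\sin\big(\phi_c+(G\xi)_c\big)+O(A_cR^{-2}).\tag{6}$$
Neither $A_c$ nor $\phi_c$ depends on $\xi$.

**Step 5: reaching the target.** Let $v\in[0,1]^m$. Since $A_c\ge1$, we can choose $\omega_c$ with
$$\frac{1+\sigma_c}2+\sigma_cA_c\sin(\phi_c+\omega_c)=v_c .$$
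Take the vector $\xi$ that Step 3 provides for $\omega$. By (3), (4), (6) and $R^{-2}\le\tau$,
$$|\mathrm{FE}_c(x)-v_c|=O\big(e^{2K_0L}\tau\log n\big)=O\big(\epsilon e^{-2L}\log n\big).$$
For large $n$, this is at most $\epsilon$ for every $c$. ∎

### A.3 Proof of Corollary 6

**Corollary 6 (restated).** *W.h.p. some $x$ with $\mathrm{viol}(\mathrm{sgn}\,x)=(1/2+o(1))m$ has $F_\alpha(x)=o(m)$ under the assumptions of (a), and $F_\alpha(x)\le n^{1-\gamma'}$ under those of (b).*

*Proof.* Apply Theorem 5 with $v=0$. Then $\mathrm{sgn}\,x=b$, and w.h.p. $(1/2+o(1))m$ constraints have $\sigma_c=-1$. Since $|x_j^2-1|\le3|x_j-b_j|$,
$$F_\alpha(x)\le\epsilon m+9\alpha Q .$$

For (a), take $\epsilon=1/\log n$. Then $\log Q=O((\log n)^{5/6}\sqrt{\log\log n})$, so the theorem applies and $\alpha Q=o(n)$.

For (b), let $r_0$ be a constant upper bound on $r$, and take $\epsilon=n^{-\gamma/(400Kr_0)}$. Then $Q\le n^{\gamma/400+o(1)}$, so the theorem applies and both terms are $n^{1-\Omega(1)}$. ∎

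### A.4 Proof of Theorem 7

**Theorem 7 (restated).** *If $\alpha/m\to\infty$, then w.h.p. $\mathrm{viol}(\mathrm{sgn}\,x)\le F_\alpha(x)+o(m)$ uniformly in $x$.*

*Proof.* Put $d=\sqrt{nm/\alpha}$ and $D=5d+2\log_2n$, so that $D=o(\sqrt n)$. Call $c$ *close* for $b$ if $|M_c(b)|\le D$. By Lemma 10(b), this has probability at most some $p=o(1)$, uniformly in $b$.

Let $\zeta=(\log(1/p))^{-1/2}=o(1)$. The probability that some assignment has at least $\zeta m$ close constraints is at most $2^{n+m}p^{\zeta m}$. This is $o(1)$ because $n=O(m)$. Assume that no such assignment exists.

The claim is trivial if $F_\alpha(x)\ge m$. Otherwise, let $b=\mathrm{sgn}\,x$ and $y=x-b$. Since $|y_j|\le|x_j^2-1|$, we have $\|y\|_2^2\le m/\alpha$, and hence $\|y\|_1\le d$. Let $b^T$ denote $b$ with the coordinates in $T$ flipped. Multilinear interpolation gives
$$\mathrm{FE}_c(x)=\sum_{T\subseteq S_c}\mathrm{FE}_c(b^T)\prod_{j\in T}\Big(-\frac{b_jy_j}2\Big)\prod_{j\in S_c\setminus T}\Big(1+\frac{b_jy_j}2\Big),$$
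where the weights sum to $1$.

If $c$ is not close for $b$, then $\mathrm{FE}_c(b^T)=\mathrm{FE}_c(b)$ whenever $|T|\le D/2$. Hence $|\mathrm{FE}_c(b^T)-\mathrm{FE}_c(b)|\le2^{|T|-D/2}$ for all $T$, and
$$|\mathrm{FE}_c(x)-\mathrm{FE}_c(b)|\le2^{-D/2}\prod_{j\in S_c}\big(1+\tfrac32|y_j|\big)\le2^{-D/2}e^{3d/2}\le\frac1n .$$
It follows that $F_\alpha(x)\ge(1-1/n)^2(\mathrm{viol}(b)-\zeta m)$, which proves the inequality. The statements about minimizers follow because $F_\alpha=\mathrm{viol}$ on Boolean points. ∎

### A.5 Proofs of Propositions 8 and 9

**Proposition 8 (restated).** *For $\alpha>m$, every open orthant contains a local minimum, and no non-increasing path leads from a Boolean point out of its orthant.*

*Proof.* We have $F_\alpha\le m$ at Boolean points, while $F_\alpha\ge\alpha>m$ wherever a coordinate is $0$. This proves the claim about paths. Since $F_\alpha$ tends to infinity with $\|x\|$, it attains a minimum on each closed orthant. By the same comparison, that minimum lies in the interior. ∎

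**Proposition 9 (restated).** *If the expansions of $m=rn\ge2n$ constraints approximate every $v\in[0,1]^m$ within $\epsilon\le1/3$, then $\max\{2,1/(3\epsilon)\}^{r-1}\le4em$.*

*Proof.* Let $q=\lfloor1/(3\epsilon)\rfloor$. Consider the $qm$ polynomials $\mathrm{FE}_c-(j-\frac12)/q$ for $c\in C$ and $1\le j\le q$. Each has degree at most $n$. Since $\epsilon<1/(2q)$, points approximating the $(q+1)^m$ targets in $\{0,1/q,\dots,1\}^m$ give distinct sign vectors without zero entries.

Warren's bound yields $(q+1)^m\le(4eqm)^n$, so $(q+1)^{r-1}\le4em$. Finally, $q+1\ge\max\{2,1/(3\epsilon)\}$. ∎
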